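# A Tight Factor of Two in Zero-Error List Decoding for Pure-State Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the known bounds on the zero-error list-decoding capacity of pure-state classical-quantum channels can be from the truth. For list size at least two, consider the achievability bound of Dalai, Girardi and Lami, the capacity, their converse bound, and the rate at which the sphere-packing bound diverges. These form a non-decreasing sequence whose last term is at most twice the first. We show that, up to closure, nothing else constrains their ratios. In particular, each of the two bounds can be off by a factor arbitrarily close to two, even when applied to blocks of any fixed length. Finally, we prove that approximating the capacity within any constant factor smaller than two is NP-hard.

## I. Introduction

The zero-error capacity of a classical channel is notoriously difficult to evaluate. Elias [2] found that the difficulty disappears for large lists, where the capacity tends to a rate $R_\infty$ given by a linear program. Dalai, Girardi and Lami [1] recently studied the same question for pure-state classical-quantum channels. They proved a single-letter achievability bound and a single-letter converse, which agree when the matrix of absolute overlaps is positive semi-definite. They also showed that Elias's theorem fails for the trine channel, whose capacity is about $0.585\,R_\infty$ for every list size $L\ge2$. Their work leaves open whether either bound is tight in general, and how badly Elias's theorem can fail. We answer both questions for pure-state channels, and we find the limit of what efficiently computable bounds can do.

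### A. Notation and preliminaries

Logarithms are in base two, $[k]=\{1,\dots,k\}$, and $J$ is the all-ones matrix. A pure-state channel $\mathcal W$ maps each $x$ in a finite set to a unit vector $|\psi_x\rangle$, and each word $\boldsymbol x$ to the corresponding tensor product $|\psi_{\boldsymbol x}\rangle$. A zero-error $L$-list code consists of $M$ words of length $n$ and a measurement that returns at most $L$ of them, always including the one sent. The capacity $C_{0,L}(\mathcal W)$ is the upper limit, as $n\to\infty$, of the largest value of $\frac1n\log\frac ML$.

For a real symmetric matrix $K$, let $\mu(K)=\min_P P^{\mathsf T}KP$, where $P$ ranges over probability vectors. Let $A_{\mathcal W}$ have entries $|\langle\psi_x|\psi_{x'}\rangle|$. Let $\mathcal A_{\mathcal W}$ be the set of real positive semi-definite matrices $A$ with $|A_{xx'}|\le(A_{\mathcal W})_{xx'}$ for all $x,x'$. Applied to blocks of $n$ letters, the two bounds of [1] are

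$$
\underline C_n=\frac1n\log\frac1{\mu(A_{\mathcal W}^{\otimes n})},\qquad
\overline C_n=\frac1n\min_{A\in\mathcal A_{\mathcal W^{\otimes n}}}\log\frac1{\mu(A)} .
$$

Theorems 2 and 6 of [1], used for $\mathcal W^{\otimes n}$, give

$$
\underline C_n\le C_{0,L}\le\overline C_n\qquad(L\ge2).\tag{1}
$$

Moreover, every zero-error $L$-list code satisfies $\sum_{i,j}|\langle\psi_{\boldsymbol x_i}|\psi_{\boldsymbol x_j}\rangle|\le LM$ [1, eq. (42)]. Hence

$$
M/L\le 1/\mu(A_{\mathcal W}^{\otimes n})\qquad(L\ge1).\tag{2}
$$

For a graph $G$, we write $G^n$ for the strong power, $\alpha(G)$ for the independence number, and $\Theta(G)=\lim_n\alpha(G^n)^{1/n}$ for the Shannon capacity. Let $K_G$ be the identity plus the adjacency matrix. The Motzkin–Straus theorem [5] (see also [6]) gives

$$
\mu(K_G^{\otimes n})=1/\alpha(G^n).\tag{3}
$$

The Lovász number $\vartheta(G)$ is the least $\vartheta$ for which there are real unit vectors $e$ and $(e_v)_v$ with $\langle e,e_v\rangle\ge\vartheta^{-1/2}$ for all $v$, and $e_u\perp e_v$ for distinct non-adjacent $u,v$. We use three facts from [4]:

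- $\vartheta(G^n)=\vartheta(G)^n$;
- $\vartheta(G)\le q$ if $q$ cliques cover the vertices of $G$;
- $\vartheta(G)\ge\sum_{u,v}B_{uv}/\operatorname{Tr}B$ for every non-zero positive semi-definite $B$ that vanishes on the edges.

### B. The two bounds and the sphere-packing rate

The sphere-packing bound of a pure-state channel diverges at the rate [3]

$$
R_\infty=\min_\sigma\max_x\log\frac1{\langle\psi_x|\sigma|\psi_x\rangle},
$$

where $\sigma$ ranges over density matrices. This rate is given by a semidefinite program. An elementary argument shows that it determines the other quantities within a factor of two.

**Theorem 1.** *For every pure-state channel, every $n\ge1$ and every $L\ge2$,*

$$
\tfrac12R_\infty\le\underline C_n\le C_{0,L}\le\overline C_n\le R_\infty .
$$

*Proof.* By the minimax theorem, there is a $P$ such that $\rho=\sum_xP(x)|\psi_x\rangle\langle\psi_x|$ has operator norm $2^{-R_\infty}$. By Cauchy–Schwarz,

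$$
(P^{\mathsf T}A_{\mathcal W}P)^2\le\operatorname{Tr}\rho^2\le2^{-R_\infty}.
$$

Using $P^{\otimes n}$ gives the first inequality. The next two are (1).

For the last one it suffices to take $n=1$, since $R_\infty(\mathcal W^{\otimes n})\le nR_\infty(\mathcal W)$. We adapt the comparison between $R_\infty$ and $\vartheta$ in [3]. Let $\sigma$ be optimal, and put $s_x=\langle\psi_x|\sigma|\psi_x\rangle$ and $U_x=s_x^{-1/2}|\psi_x\rangle\langle\psi_x|\sqrt\sigma$. The matrix $A_{xx'}=\operatorname{Re}\operatorname{Tr}[U_x^\dagger U_{x'}]$ lies in $\mathcal A_{\mathcal W}$, because $|\langle\psi_{x'}|\sigma|\psi_x\rangle|\le\sqrt{s_xs_{x'}}$. Taking the Hilbert–Schmidt inner product with the unit vector $\sqrt\sigma$, we get for every $P$

$$
P^{\mathsf T}AP=\Big\|\sum_xP(x)U_x\Big\|_2^2\ge\Big(\sum_xP(x)\sqrt{s_x}\Big)^2\ge2^{-R_\infty}.\qquad\blacksquare
$$

Our results, all for pure-state channels and $L\ge2$, are the following.

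- Every graph $G$ gives a channel for which $\underline C_1$, $C_{0,L}$ and $\overline C_1$ equal $\log\alpha(G)$, $\log\Theta(G)$ and $\log\vartheta(G)$, up to one common explicit additive term (Theorems 3 and 5). Thus large lists do not remove the graph-capacity problem, as they do classically.
- For each fixed $n$, the factor of two in Theorem 1 can be divided among the four inequalities in any prescribed way, to arbitrary accuracy (Theorem 7).
- Unless $\mathrm P=\mathrm{NP}$, no bound computable in polynomial time is always within a constant factor smaller than two of $C_{0,L}$ (Theorem 9).

## II. Main results

### A. Lifts of a graph

Let $G$ have vertex set $V$. A *$t$-lift* of $G$ is a pure-state channel with inputs $V\times\mathbb Z_t$ such that, for all $i,j$,

- $\langle\psi_{v,i}|\psi_{v,j}\rangle=\delta_{ij}$;
- $\langle\psi_{u,i}|\psi_{v,j}\rangle=0$ if $u,v$ are distinct and non-adjacent;
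- $|\langle\psi_{u,i}|\psi_{v,j}\rangle|\ge1/t$ if $u,v$ are adjacent.

The threshold $1/t$ comes from an averaging argument. Let $K$ be a real symmetric matrix on $V$ with unit diagonal. Define $K^{(t)}$ on $V\times\mathbb Z_t$ by letting its $((u,i),(v,j))$ entry be $\delta_{ij}$ if $u=v$, and $K_{uv}/t$ otherwise.

**Lemma 2.** *If $K$ is entrywise non-negative or positive semi-definite, then*

$$
\mu\big((K^{(t)})^{\otimes n}\big)\ge t^{-n}\mu(K^{\otimes n}).
$$

*In the second case, $K^{(t)}$ is also positive semi-definite.*

*Proof.* For $\pi:V\to\mathbb Z_t$, let $K^\pi$ have entry $K_{uv}$ when $i+\pi(u)=j+\pi(v)$, and zero otherwise. Then $K^{(t)}$ is the average of $K^\pi$ over all $\pi$. Each $K^\pi$ is a direct sum of $t$ copies of $K$, which proves the last claim.

Similarly, $(K^{(t)})^{\otimes n}$ is an average of direct sums of $t^n$ copies of $K^{\otimes n}$. If a distribution gives masses $p_k$ to the summands, its quadratic form is at least $\mu(K^{\otimes n})\sum_kp_k^2$. We conclude because $\mu(K^{\otimes n})\ge0$ and $\sum_kp_k^2\ge t^{-n}$. $\blacksquare$

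**Theorem 3.** *For every $t$-lift of $G$ and all $n,L\ge1$,*

$$
\underline C_n=\log t+\tfrac1n\log\alpha(G^n),\qquad
C_{0,L}=\log\big(t\,\Theta(G)\big),\qquad
\overline C_n=\log\big(t\,\vartheta(G)\big).
$$

*Proof.* If $I$ is independent in $G^n$, the inputs in $I\times\mathbb Z_t^n$ give orthonormal states. Hence $C_{0,L}\ge\log(t\Theta(G))$ and $\mu(A_{\mathcal W}^{\otimes n})\le1/(t^n\alpha(G^n))$. The latter is an equality by Lemma 2 and (3), since $A_{\mathcal W}$ dominates $K_G^{(t)}$ entrywise. This proves the first formula, and (2) gives the second.

Let $B$ be the Gram matrix of optimal vectors $e_v$ in the definition of $\vartheta(G)$. Taking inner products with $e^{\otimes n}$ shows that $\mu(B^{\otimes n})\ge\vartheta(G)^{-n}$. By Lemma 2, the matrix $(B^{(t)})^{\otimes n}$ belongs to $\mathcal A_{\mathcal W^{\otimes n}}$ and yields $\overline C_n\le\log(t\vartheta(G))$.

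Conversely, let $A\in\mathcal A_{\mathcal W^{\otimes n}}$ have $\mu(A)>0$. Write it as the Gram matrix of real vectors $a_{\boldsymbol v,\boldsymbol i}$, and set $g_{\boldsymbol v}=t^{-n/2}\sum_{\boldsymbol i}a_{\boldsymbol v,\boldsymbol i}$. The summands are orthogonal and have norm at most one, so $\|g_{\boldsymbol v}\|\le1$. Distinct non-adjacent vertices of $G^n$ receive orthogonal vectors. Every convex combination of the $g_{\boldsymbol v}$ has squared norm at least $t^n\mu(A)$.

If $g$ is the convex combination of least norm, then $\langle g,g_{\boldsymbol v}\rangle\ge\|g\|^2$ for all $\boldsymbol v$. Normalizing $g$ and the $g_{\boldsymbol v}$ gives $\vartheta(G)^n=\vartheta(G^n)\le1/(t^n\mu(A))$, as required. $\blacksquare$

**Remark 4.** Let $E$ be the adjacency matrix of the pentagon, and let $H$ be a symmetric orthogonal $4\times4$ matrix with entries $\pm\frac12$. Then $\mathbb 1+\frac12E\otimes H$ is positive semi-definite, and it is the Gram matrix of a $4$-lift. This channel has twenty inputs and satisfies $\underline C_1=3<\log(4\sqrt5)=C_{0,L}$.

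### B. Small lifts

To obtain large ratios from Theorem 3, we must keep $t$ small. We describe graphs by words over $\{0,1,*\}$, in the spirit of Graham and Pollak [7]. A *$b$-addressing* of $G$ gives each vertex $v$ a word $z_v$ with fewer than $b$ symbols other than $*$. The words have a common length. Two vertices must be adjacent exactly when, in some position, one word has $0$ and the other has $1$.

**Theorem 5.** *Let $q$ and $t\ge b^2q$ be powers of two. Suppose that $G$ has a $b$-addressing and a partition into $q$ cliques, some possibly empty. Then $G$ has a $t$-lift. If none of the cliques is empty, this lift satisfies*

$$
\log(qt/2)\le R_\infty\le\log(bqt).
$$

Using one position per edge gives a $|V|$-addressing, so every graph has a lift.

*Proof.* Add a position $\beta_0$ where all words have $0$. Then add private positions until each word has exactly $b$ symbols other than $*$. Let $c(v)\in[q]$ index the clique containing $v$. Let $H$ be the normalized Sylvester–Hadamard matrix on $\mathbb C^q\otimes\mathbb C^t$. It is real and symmetric, has entries $\pm(qt)^{-1/2}$, and satisfies $H^2=\mathbb 1$. Define

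$$
|\psi_{v,i}\rangle=\frac1{\sqrt b}\sum_{\beta:\,z_v(\beta)\ne*}|\beta\rangle\otimes H^{z_v(\beta)}|c(v),i\rangle .
$$

If $z_u$ and $z_v$ carry equal bits in $n_=$ positions and opposite bits in $n_{\ne}$ positions, then

$$
\langle\psi_{u,i}|\psi_{v,j}\rangle=\frac1b\Big(n_=\,\delta_{c(u)c(v)}\delta_{ij}\pm\frac{n_{\ne}}{\sqrt{qt}}\Big).\tag{4}
$$

For $u=v$ this equals $\delta_{ij}$. For distinct non-adjacent vertices it vanishes, because $n_{\ne}=0$ and $c(u)\ne c(v)$.

For adjacent vertices, $n_=\ge1$ and $1\le n_{\ne}\le b-1$. Since $\sqrt{qt}\ge b$, the bracket in (4) has modulus at least $(qt)^{-1/2}$, whether or not its first term vanishes. As $b\sqrt{qt}\le t$, we have a $t$-lift.

The state $\sigma=|\beta_0\rangle\langle\beta_0|\otimes\mathbb 1/(qt)$ gives the upper bound on $R_\infty$. For the lower bound, choose a vertex $v_k$ in each clique. For any unit vector $|\phi\rangle=\sum_\beta|\beta\rangle\otimes|\phi_\beta\rangle$, Cauchy–Schwarz gives

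$$
\sum_{k,i}|\langle\phi|\psi_{v_k,i}\rangle|^2\le\sum_\beta\sum_{z\in\{0,1\}}\sum_{k,i}|\langle\phi_\beta|H^z|k,i\rangle|^2=2 .
$$

So every density matrix has expectation at most $2/(qt)$ in one of these $qt$ states. $\blacksquare$

### C. All gaps occur

Addressings with small $b$ come from lexicographic powers (see [11] for their graph invariants). The graph $G^{[m]}$ has vertex set $V^m$. Two words are adjacent when their entries at the first position where they differ are adjacent in $G$.

This graph has an $m|V|$-addressing. Take one position for each word $w$ of length less than $m$ and each edge $uv$ of $G$. In that position, write $0$ for words beginning with $wu$, write $1$ for words beginning with $wv$, and write $*$ otherwise. Also, products of cliques of $G$ are cliques of $G^{[m]}$.

The graphs we need are constructed in the Appendix.

**Lemma 6.** *Fix $n\ge1$ and $0<x<y<1$. For every large integer $\lambda$ there is a graph $G$ with $2^{O(\lambda^2)}$ vertices, partitioned into $2^\lambda$ non-empty cliques, such that for all $m\ge1$*

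$$
\tfrac1{mn}\log\alpha\big((G^{[m]})^n\big)=O(\log\lambda),
$$

$$
\tfrac1m\log\Theta(G^{[m]})=x\lambda+O(1),\qquad
\tfrac1m\log\vartheta(G^{[m]})=y\lambda+O(1).
$$

*The implied constants depend only on $n,x,y$.*

**Theorem 7.** *Fix $n\ge1$ and $L\ge2$. Over pure-state channels with $R_\infty>0$, the closure of the set of triples $(\underline C_n,\,C_{0,L},\,\overline C_n)/R_\infty$ is*

$$
\big\{(r_1,r_2,r_3):\ \tfrac12\le r_1\le r_2\le r_3\le1\big\}.
$$

*Proof.* One inclusion is Theorem 1. For the other, it suffices to approach triples with $\frac12<r_1<r_2<r_3<1$. Put

$$
\gamma=\frac{r_1}{1-r_1}>1,\qquad x=\frac{r_2-r_1}{1-r_1},\qquad y=\frac{r_3-r_1}{1-r_1}.
$$

Take $G$ from Lemma 6 and $m=\lambda^2$. The graph $G^{[m]}$ has a partition into $q=2^{\lambda^3}$ non-empty cliques, and a $b$-addressing with $\log b=O(\lambda^2)$. For large $\lambda$, Theorem 5 therefore applies with $t=2^{\lceil\gamma\lambda^3\rceil}$. By Theorems 3 and 5, as $\lambda\to\infty$,

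$$
\lambda^{-3}\big(\underline C_n,\,C_{0,L},\,\overline C_n,\,R_\infty\big)\to(\gamma,\,\gamma+x,\,\gamma+y,\,\gamma+1)=\frac{(r_1,r_2,r_3,1)}{1-r_1}.\qquad\blacksquare
$$

**Remark 8.** Near the corner $(\frac12,1,1)$, the achievability bound of [1] gives about half of the capacity. Near $(\frac12,\frac12,1)$, the converse gives about twice the capacity. The infimum of $C_{0,L}/R_\infty$ over pure-state channels is exactly $\frac12$, compared with $\log\frac32$ for the trine channel.

## III. Hardness of approximation

Theorem 7 concerns specific bounds. We now show that, unless $\mathrm P=\mathrm{NP}$, no efficiently computable bound has a better worst-case ratio. Channels are specified by their Gram matrices, with rational entries.

**Theorem 9.** *For every $\varepsilon>0$, given a pure-state channel $\mathcal W$ and a positive integer $R$, it is NP-hard to distinguish between the following cases:*

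1. *$C_{0,L}(\mathcal W)\ge2R$ for all $L\ge2$;*
2. *$C_{0,L}(\mathcal W)\le(1+\varepsilon)R$ for all $L\ge2$.*

In particular, the result covers the limit $L\to\infty$, which for classical channels is given by a linear program.

### A. An Elias-type converse

The second case requires a converse that can beat $\overline C_n$. We use a form of the Elias argument; see [12], [13] for versions with general distances.

Let $K$ be a symmetric matrix on $V$ with positive entries, and let $\mathcal V$ be a finite classical channel with input set $V$ and ordinary capacity $C(\mathcal V)$. Given an input $X\sim P$ with output $Y$, draw $X'$ from the posterior distribution given $Y$, conditionally independently of $X$. We call $X'$ a *resample* of $X$.

**Lemma 10.** *If $\mathbb E\log(1/K_{XX'})\le\Delta$ for every $P$, then for every $n$*

$$
\tfrac1n\log\big(1/\mu(K^{\otimes n})\big)\le C(\mathcal V)+\Delta .
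$$

*Proof.* Let $\boldsymbol X$ have any distribution $\boldsymbol P$ on $V^n$. Let $\boldsymbol Y$ be its output through $\mathcal V^{\otimes n}$, and let $\boldsymbol X'$ be a resample. Jensen's inequality under the joint law of $(\boldsymbol X,\boldsymbol X')$ gives

$$
\log\big(\boldsymbol P^{\mathsf T}K^{\otimes n}\boldsymbol P\big)\ge-I(\boldsymbol X;\boldsymbol X')+\sum_{i=1}^n\mathbb E\log K_{X_iX_i'} .
$$

By data processing, $I(\boldsymbol X;\boldsymbol X')\le nC(\mathcal V)$. Now condition on all outputs other than $Y_i$. This changes the law of $X_i$, but $Y_i$ is still obtained from $X_i$ through $\mathcal V$, and $X_i'$ is a resample of $X_i$ for the new law. Each term of the sum is therefore at least $-\Delta$. $\blacksquare$

### B. The reduction

We use two published results.

**(a) Robust constraint satisfaction.** For every $\delta>0$ there are an integer $d$ and a finite alphabet $\Sigma$ for which the following problem is NP-hard. The input is a list of $N$ constraints, each on $d$ variables with values in $\Sigma$. The *agreement* of an assignment with a constraint is the largest fraction of those $d$ variables on which it matches a local assignment satisfying the constraint. One must distinguish satisfiable instances from *unsound* ones, in which every assignment has average agreement at most $\delta$.

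This is the hardness of label cover, which follows from the PCP and parallel repetition theorems [15], [16], in the equivalent form described in [17]. By starting from $\delta/2$ and repeating constraints, we may assume that $N=2^m$ with $m$ large.

**(b) Extractors of linear degree** (Zuckerman [18]). Fix $\delta>0$ and an integer $a>2$. For large $m$ there is a polynomial-time map $\mathrm{Ext}:[2^{am}]\times[D]\to[2^m]$, with $D=O(m)$, that has the following property. If $f$ is uniform on any set of size at least $2^{2m}$, and $i$ is independent and uniform on $[D]$, then $\mathrm{Ext}(f,i)$ is within total variation distance $\delta$ of uniform.

*Proof of Theorem 9.* Fix an integer $k\ge\max(2,7/\varepsilon)$ and set $\delta=1/k$. Take an instance from (a), and put $R=3k^2m$ and $q=2^R$. Using (b) with $a=3k^2$, associate with each *label* $f\in[q]$ the $D$ constraints $\mathrm{Ext}(f,i)$, $i\in[D]$.

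*The channel.* We form the conflict graph $G$ of Feige et al. [14]. Its vertices are the pairs $(f,\eta)$, where $\eta$ assigns values to the variables in the constraints of $f$ and satisfies all those constraints. Two vertices are adjacent when they give different values to some variable.

Vertices with the same label form a clique. We may assume that none of these $q$ cliques is empty, since otherwise the instance is visibly unsatisfiable. The graph has at most $q|\Sigma|^{dD}=N^{O(1)}$ vertices. Writing the values in binary gives a $b$-addressing with $2\le b=O(m)$.

Let $t=4^{\lceil\log b\rceil}q$, so that $t\ge4q$ and $\log t=R+O(\log m)$. Let $\Gamma$ be the Gram matrix (4) of the resulting $t$-lift. It is rational because $qt$ is a square. Define $\mathcal W$ by the Gram matrix

$$
\Big(1-\frac1{qt}\Big)\Gamma+\frac1{qt}J ,
$$

which can be computed in polynomial time.

*Satisfiable instances.* A satisfying assignment gives $q$ pairwise non-adjacent vertices. These give $qt$ inputs whose pairwise overlaps equal $1/(qt)$. Thus $\mu(A_{\mathcal W})\le2/(qt)$, and (1) yields $C_{0,L}\ge\log(qt/2)\ge2R$.

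*Unsound instances.* Let $K_{uv}$ equal $1$ if $u=v$, $\frac12$ if $u,v$ are adjacent, and $1/q$ otherwise. Since $q\ge4$, overlaps along an edge have modulus at least $(1-\frac1{qt})\frac1t-\frac1{qt}\ge\frac1{2t}$. So $A_{\mathcal W}$ dominates $K^{(t)}$ entrywise. By (2) and Lemmas 2 and 10,

$$
C_{0,L}(\mathcal W)\le\log t+C(\mathcal V)+\Delta\tag{5}
$$

for any $\mathcal V$ and $\Delta$ as in Lemma 10.

Put $S=k^2N^2$. On input $(f,\eta)$, our channel $\mathcal V$ chooses a uniform $j\in[k]$ and then a uniform function $h:[q]\to[S^j]$. Independently, it chooses a uniform variable $y$ of a uniform constraint among the $D$ associated with $f$. It outputs $(j,h,h(f),y)$. The pair $(j,h)$ is independent of the input, and at most $dN$ variables occur. Hence

$$
C(\mathcal V)\le k\log S+\log(dN)=(2k+1)m+O(1)\le\delta R+O(1).\tag{6}
$$

Let $X=(f,\eta)$ have any distribution $P$, and let $X'=(f',\eta')$ be a resample. We claim that

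$$
\Pr[X,X'\text{ are distinct and non-adjacent}]\le5\delta.\tag{7}
$$

For an assignment $\tau$ of all variables, let $B_\tau$ be the set of labels whose $D$ constraints have average agreement greater than $2\delta$ with $\tau$. Then $|B_\tau|<N^2$. Otherwise, (b) would show that $\tau$ has average agreement greater than $\delta$ with the whole instance.

We generate $X'$ as follows. Given $(j,h)$, and independently of the actual input and sampled variable, draw one vertex from the posterior distribution for each possible output $(j,h,z,\tilde y)$. Let $\tau_z(\tilde y)$ be the value that this vertex gives to $\tilde y$. Complete each $\tau_z$, $z\in[S^j]$, arbitrarily to a full assignment. Let $X'$ be the vertex drawn for the actual output.

The event in (7) implies both $f'\ne f$ and $\eta(y)=\tau_{h(f)}(y)$. Write $P(f)$ for the probability of the label $f$. Then one of the following four events must occur.

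1. *$\delta/N^2<P(f)S^j<1/\delta$.* The endpoints have ratio $S$, so for each $f$ this holds for at most one $j$. The probability is at most $\delta$.

2. *$P(f)S^j\ge1/\delta$ and $f'\ne f$.* At most $\delta S^j$ labels satisfy this inequality, and $f'$ must collide under $h$ with one of them other than itself. The pair $(X',Y)$ has the same law as $(X,Y)$, so $f'$ is independent of $(j,h)$. Each collision thus has probability $S^{-j}$, and the total is at most $\delta$.

3. *$P(f)S^j\le\delta/N^2$ and $f\in\bigcup_zB_{\tau_z}$.* The union has at most $S^jN^2$ labels, and $X$ is independent of $j$, $h$ and the $\tau_z$. The probability is at most $\delta$.

4. *$f\notin B_{\tau_{h(f)}}$ and $\eta(y)=\tau_{h(f)}(y)$.* Condition on $X$, $j$, $h$ and the $\tau_z$. Since $\eta$ satisfies all constraints of $f$, the probability over $y$ is at most $2\delta$.

This proves (7), so we may take $\Delta=1+5\delta R$. By (5) and (6), for large $m$,

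$$
C_{0,L}(\mathcal W)\le(1+6\delta)R+O(\log m)\le(1+\varepsilon)R.\qquad\blacksquare
$$

## Appendix

*Proof of Lemma 6.* We combine a variant of a random graph of Alon and Lubetzky [8] with the symplectic graphs used by Peeters [10].

We need Haemers' bound [9]. Suppose that vectors $a_v,a'_v\in\mathbb F_2^r$ satisfy $a_v\cdot a'_v=1$, and $a_u\cdot a'_v=0$ for distinct non-adjacent $u,v$. Then $\alpha(G^k)\le r^k$ for all $k$. In this case we say that $G$ has rank at most $r$. The *join* of graphs adds all edges between them. Its rank is at most the largest of their ranks.

*The first graph.* Let $p=2^{\lceil x\lambda\rceil}$. Let $\mathcal C\subseteq\mathbb F_p^\lambda$ be a Reed–Solomon code with minimum distance $2n$ and size $p^{\lambda-2n+1}$. Start from the complete graph on $\mathcal C\times[\lambda]$. Independently for each pair of distinct codewords $\xi,\xi'$, choose a uniform coordinate $j$ where they differ, and delete the edge between $(\xi,j)$ and $(\xi',j)$. Call the result $G_1$.

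The restriction to coordinates where the codewords differ is our change to [8]. It ensures that the map $(\xi,j)\mapsto\xi_j$ partitions $G_1$ into $p$ cliques, so that $G_1$ has rank at most $p$. The tuples $((\xi,1),\dots,(\xi,\lambda))$ form an independent set $I_0$ of size $|\mathcal C|$ in $G_1^\lambda$.

*The second graph.* Let $\nu=\lceil y\lambda\rceil$. The vertices of $G_2$ are the non-zero elements of $\mathbb F_{2^\nu}^2$. Put $\omega(u,v)=\operatorname{tr}(u_1v_2+u_2v_1)$, where $\operatorname{tr}$ is the trace to $\mathbb F_2$. Distinct vertices are adjacent when $\omega(u,v)=0$. The lines through the origin partition $G_2$ into $2^\nu+1$ cliques. Factoring the matrix $1+\omega(u,v)$ shows that $G_2$ has rank at most $r=2\nu+1$.

The matrix $Z_{uv}=(-1)^{\omega(u,v)}$ is a principal submatrix of a symmetric Hadamard matrix of order $4^\nu$. Hence $B=2^\nu\mathbb 1-Z+J$ is positive semi-definite. It vanishes on edges, has diagonal entries $2^\nu$, and has row sums $2^\nu+4^\nu$.

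Let $G$ be the join of $G_1$, $G_2$ and a complete graph on $2^\lambda$ vertices, and let $V$ be its vertex set. Then $\log|V|=O(\lambda^2)$, and $V$ can be partitioned into $2^\nu+1$ cliques. For large $\lambda$, splitting these gives exactly $2^\lambda$ non-empty cliques.

*The Lovász number.* The clique partition gives $\vartheta(G^{[m]})\le(2^\nu+1)^m$. The matrix $B^{\otimes m}$, extended by zeros, vanishes on the edges of $G^{[m]}$ and gives the reverse inequality.

*The Shannon capacity.* Every edge of $G^m$ is an edge of $G^{[m]}$. Hence $\Theta(G^{[m]})\le\max(p,r)^m=p^m$ for large $\lambda$.

For the lower bound, take all $m\times\lambda$ arrays with rows in $I_0$, and read their columns as vertices of $G^{[m]}$. At the first row where two arrays differ, some column has distinct non-adjacent entries. The arrays are therefore independent in $(G^{[m]})^\lambda$. Thus $\Theta(G^{[m]})\ge|\mathcal C|^{m/\lambda}=2^{m(x\lambda+O(1))}$.

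*The independence number.* Call two vertices of $G$ *related* if they are equal, or if both lie in $G_1$ and contain the same codeword. Each vertex is related to at most $\lambda$ vertices. Call a family of tuples *scattered* if no entry of one tuple is related to an entry of another. Put

$$
h=\big\lceil r^n(1+4n\log|V|)\big\rceil=\lambda^{O(1)} .
$$

We first choose $G_1$ so that, for every $1\le k\le n$, no scattered family of $h$ tuples is independent in $G^k$. Let $G'$ be $G$ with the deleted edges of $G_1$ restored. It has rank at most $r$, so $\alpha((G')^k)\le r^n$. By Turán's theorem, a fixed scattered family of $h$ tuples spans at least

$$
\frac h2\Big(\frac h{r^n}-1\Big)\ge2nh\log|V|
$$

edges of $(G')^k$. Each of these is absent from $G^k$ with probability at most $k/(2n)\le\frac12$. These events are independent, because they involve disjoint sets of pairs of codewords. The family is therefore independent with probability at most $|V|^{-2nh}$. There are at most $n|V|^{nh}$ families, so a suitable $G_1$ exists.

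Now let $I$ be a non-empty independent set in $(G^{[m]})^n$, and put $s=n^2\lambda h$. We pass to a spread subfamily, as in sunflower arguments [19]. For a tuple $w=(w_1,\dots,w_n)$ of prefixes with total length $|w|$, let $I_w$ consist of the elements of $I$ with these prefixes. Choose $w$ to maximize $s^{|w|}|I_w|$.

Suppose that the set $T$ of coordinates whose prefixes are shorter than $m$ is non-empty. By maximality, in each coordinate of $T$, the next symbol takes any given value on at most a fraction $1/s$ of $I_w$. We can then greedily select $h$ elements of $I_w$ whose tuples of next symbols are scattered. Indeed, at each step fewer than $hn\lambda$ vertices are forbidden. They exclude a fraction less than $n\cdot hn\lambda/s=1$ of $I_w$.

Any two selected elements coincide outside $T$. In each coordinate of $T$, they first differ at the next symbol. Their tuples of next symbols are therefore independent in $G^{|T|}$, contrary to the choice of $G_1$.

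So all prefixes have length $m$, and $|I|\le s^{|w|}|I_w|=s^{mn}$. Since $\log s=O(\log\lambda)$, the proof is complete. $\blacksquare$
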